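# Exact stability and performance limits of two-site cyber-physical control systems under simultaneous faults and attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large simultaneous multiplicative faults and attacks can be before a discrete-time linear plant can no longer be stabilized over a network. The controller consists of a remote station and a plant-side unit. The unit may modify the control input and the transmitted output, by at most $h$ times the $\ell_2$-norm of the output residual. Let $b$ be the optimal normalized coprime factor margin of the plant, and let $h\le 1/b$. Attacks of gain $\alpha$ driven by the network data and coprime factor faults of gain $\beta$ can be tolerated if and only if $\max\{\alpha,\beta\}<b$ and

$$\arcsin\alpha+\arcsin\beta<\arcsin b+\arcsin(h\alpha\beta).$$

For $h=0$ this is the known arcsine bound. For $h=1/b$ the coupling between faults and attacks disappears. One linear time-invariant (LTI) design attains the whole region. No LTI design does better against LTI perturbations, and no causal nonlinear design does better against linear time-varying perturbations. We also treat attacks driven by the plant data, and obtain the exact form of a stability theorem of Li, Ding, Zhong, Zhao and Shi, whose condition turns out to be insufficient. Finally, we determine the least worst-case control difference achievable by LTI designs.

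**Index Terms.** Fault-tolerant control, resilient control, coprime factorization, arcsine inequality, Nehari problem.

## I. Introduction

A plant operated over a communication network is exposed to faults in its components and to attacks on its data. When these depend on the process signals, they close additional loops and can destroy stability. The designer then needs to know which combinations of the two can be tolerated, and how much control effort at the plant this takes.

Li, Ding, Zhong, Zhao and Shi [1], continuing [2], address faults and attacks in one framework based on coprime factorizations. Their controller has two sites: a control station, and a residual feedback at the plant. Let $b$ be the optimal normalized coprime factor margin [3], [4]. The central stability result [1, Theorem 14] asserts that attacks of gain $\gamma$ and faults of gain $\beta$ are tolerated if

$$\gamma^2+\beta^2<b^2, \tag{1}$$

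and it bounds the resulting control difference. The proof treats the responses to faults and attacks as orthogonal. We shall see that they are not, and that (1) is insufficient for every non-constant plant.

To our knowledge, the sharpest results on simultaneous perturbations of this kind are the arcsine theorems. Qiu and Davison [5] treated gap uncertainty in the plant and the controller. Zhao, Qiu and Gu [6] added cascaded two-port channels, and Zhao, Khong and Qiu [7] allowed these channels to be nonlinear. For a single LTI controller, robust stability holds exactly when the arcsines of the uncertainty radii sum to less than the arcsine of its margin. The best such controller therefore gives

$$\arcsin\alpha+\arcsin\beta<\arcsin b \tag{2}$$

for channel uncertainty $\alpha$ and plant uncertainty $\beta$. Other solvable two-block $\mu$-synthesis problems are given in [8]. For one unstructured uncertainty, results showing that time-varying or nonlinear controllers bring no advantage go back to [9], [10].

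These results do not say what a second control site can add. Residual feedback is the basis of generalized internal model control [11]. Hiding a fault from the nominal controller is the idea behind virtual sensors and actuators [12], and a related idea for power converters appears in [13]. We use both ideas, and determine exactly what they can achieve with a limited plant-side gain $h$. The contributions are as follows.

- For $h\le1/b$, we give a closed-form necessary and sufficient condition for tolerating faults together with attacks driven by network data, plant data or both (Theorem 1). Necessity holds for LTI designs against LTI perturbations, and for all causal designs against linear time-varying perturbations.
- For $h\le 1/b$, we determine the least worst-case control difference over LTI designs. With zero reference and nonzero additive budgets, it is also the least over all causal designs against time-varying perturbations (Theorem 2).
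- For the attack model of [1], we show that (1) must be replaced by $\gamma^2+\beta^2+2\gamma\beta\sqrt{1-b^2}<b^2$, whatever the value of $h$ (Corollary 1).
- For attacks driven by network data, we show that every $h>0$ strictly enlarges the region (2), by exactly the term $\arcsin(h\alpha\beta)$ up to $h=1/b$ (Corollary 2). For LTI designs this extends to cascaded channels (Corollary 3).

**Notations.** $\ell_2$ is the space of square-summable sequences on $\mathbb Z$. Its subspaces $\ell_2^+$ and $\ell_2^-$ are supported on $k\ge0$ and $k<0$. Loop signals vanish for $k<0$, and $\|x\|_T$ is the $\ell_2$-norm on $[0,T)$. A causal operator $\Phi$ has gain at most $\alpha$ if $\|\Phi x\|_T\le\alpha\|x\|_T$ for all $x$ and $T$. $\mathcal{RH}_\infty$ is the set of stable proper real-rational matrices, and $G^*(z)=G^T(z^{-1})$. A signal and its $z$-transform share one symbol. The Euclidean norm is $|\cdot|$, and $x_+=\max\{x,0\}$ componentwise.

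## II. Preliminaries and Problem Formulation

### A. System coprime factorizations

The plant $G=NM^{-1}=\hat M^{-1}\hat N$ is proper, real-rational and non-constant, with $p$ inputs and $m$ outputs. Both factorizations are normalized. Put

$$I_G=\begin{bmatrix}M\\N\end{bmatrix},\qquad K_G=\begin{bmatrix}-\hat N&\hat M\end{bmatrix}.$$

Then $[\,I_G\;\;K_G^*\,]$ is unitary on the unit circle. There are $K_0,I_0\in\mathcal{RH}_\infty$ such that, for every $Q\in\mathcal{RH}_\infty$, the Bezout identity

$$\begin{bmatrix}K_0-QK_G\\K_G\end{bmatrix}\begin{bmatrix}I_G&I_0+I_GQ\end{bmatrix}=I \tag{3}$$

holds [14].

We use Nehari's theorem in the following form [15]. If $S_0$ is real-rational without poles on the unit circle, then $\min_{Q\in\mathcal{RH}_\infty}\|S_0+Q\|_\infty$ is attained. It equals the norm of the finite-rank Hankel operator that sends $g\in\ell_2^+$ to the $\ell_2^-$-part of $S_0g$.

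Take $S_0=I_G^*I_0$, let $J$ be the minimum, and fix a minimizer $Q$. Define

$$K_\star=K_0-QK_G,\qquad I_\star=I_0+I_GQ,\qquad S=I_G^*I_\star=S_0+Q,$$

$$b=(1+J^2)^{-1/2}=\sin\theta,\qquad c=bJ=\cos\theta,\qquad 0<\theta\le\pi/2 .$$

The number $b$ is the optimal margin of [3], [4]. Both constants $J_0$ and $\bar J_0$ of [1] equal $J$.

### B. Configuration of the two-site control system

Let $w=(u^a,y)$ be the actual input and output of the plant. The plant-side unit computes the residual $r=K_Gw$ and generates $q=(q_u,q_y)$. It adds $q_u$ to the received command and transmits $y-q_y$. Let $w_n$ and $w_c$ be the input-output pairs at the plant end and the station end of the network. With a fault $f$ and an attack $a$, the loop equations are

$$K_Gw=r=f,\qquad w_n=w-q,\qquad w_c=w_n-a. \tag{4}$$

The attacks and faults are modelled by

$$a=\Phi_nw_n+\Phi_pw+\eta,\qquad f=\Pi w+\bar f. \tag{5}$$

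The *perturbations* $\Phi_n,\Phi_p,\Pi$ are causal operators of gain at most $\alpha,\gamma,\beta$, respectively. The additive signals $\eta,\bar f$ and the reference $v$ lie in $\ell_2^+$. The control difference is $e=w-I_Gv$.

**Definition 1.** A *causal design of authority $h$* is a set $\mathcal D$ of quadruples $(v,w_c,r,q)$ with two properties.

1. For all sequences $(v,a,f)$, equations (4) have exactly one solution with $(v,w_c,r,q)\in\mathcal D$, and it depends causally on $(v,a,f)$.
2. This solution satisfies $\|q\|_T\le h\|r\|_T$ for all $T$.

A causal design may be nonlinear and time-varying, and its two sites may share all that they observe. Property 2 makes the unit silent on a healthy plant, as in the plug-and-play structure of [1].

**Definition 2.** An *LTI design of authority $h$* is given by

$$K_Cw_c=v,\qquad q=Hr, \tag{6}$$

where $K_C,H\in\mathcal{RH}_\infty$, $K_CI_G=I$ and $\|H\|_\infty\le h$.

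These are the Youla-parameterized station controllers with nominal response $w=I_Gv$, combined with a stable residual feedback. If $w^\circ$ is any solution of $K_Gw^\circ=f$, for instance $I_\star f$, then the unique solution of (4) and (6) is

$$w=w^\circ+I_G\chi,\qquad \chi=v+K_C(a-w^\circ+Hf). \tag{7}$$

Hence every LTI design is a causal design.

**Remark 1.** The setting of [1, Theorem 14] is $\alpha=0$, $\Phi_p=\Phi^a$, $\Pi=\Pi^f$ and $q=(Q_2r,0)$. The two-port channel of [6], [7] is $\gamma=0$ and $q=0$. Those papers work in continuous time with gap balls for the plant and the controller. Here, as in [1], the plant has left coprime factor faults and the controller is exact.

### C. Problem formulation

A design *tolerates* a class of perturbations if, for all perturbations in the class with gains at most $(\alpha,\gamma,\beta)$ and all $v,\eta,\bar f\in\ell_2^+$, every solution of the loop has $w\in\ell_2^+$. For strictly causal perturbations the solution exists and is unique, by induction on time.

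We ask for which $(\alpha,\gamma,\beta,h)$ a tolerating design exists. Given $\delta=(\delta_v,\delta_\eta,\delta_f)\ge0$, we also ask for the least worst-case value of $\|e\|_2$ subject to

$$\|v\|_2\le\delta_v,\qquad\|\eta\|_2\le\delta_\eta,\qquad\|\bar f\|_2\le\delta_f. \tag{8}$$

## III. Signal Subspaces of the Optimal Loop

### A. A pair of extremal signals

The first lemma collects consequences of Nehari's theorem. The use of a Schmidt pair is classical [15].

**Lemma 1.** It holds that $J>0$ and

$$I_\star=I_GS+K_G^*,\qquad K_\star=I_G^*-SK_G,\qquad\|I_\star\|_\infty=\|K_\star\|_\infty=1/b. \tag{9}$$

Moreover, there are real unit vectors $g,\varphi_+\in\ell_2^+$ and $\xi,\varphi_-\in\ell_2^-$, whose transforms are rational without poles on the unit circle, such that

$$I_G\xi=b\varphi_-+c\varphi_+,\qquad K_G^*g=b\varphi_+-c\varphi_-,\qquad K_G\varphi_+=bg. \tag{10}$$

At every point of the unit circle, $|g|=|\xi|=|\varphi_+|=|\varphi_-|$ and $\varphi_-^*\varphi_+=0$.

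*Proof.* The two expansions in (9) follow from the unitarity of $[\,I_G\;\;K_G^*\,]$ and from $K_GI_\star=I$, $K_\star I_G=I$, $K_\star I_\star=0$. The norms follow from $\|S\|_\infty=J$. If $J=0$, then $I_G^*=K_\star$ is both causal and anticausal. It is then constant, and so is $G$. Hence $J>0$.

Let $g$ be a unit maximizing vector of the Hankel operator. It lies in the range of the adjoint operator, so its transform is rational. The $\ell_2^-$-part of $Sg$ has norm $J$, while $|Sg|\le J|g|$ on the circle. Therefore $\xi:=Sg/J$ lies in $\ell_2^-$, and $|\xi|=|g|$ on the circle. Since $\langle S^*\xi,g\rangle=J\ge\|S^*\xi\|_2$, we also have $S^*\xi=Jg$. Put

$$\varphi_+=bI_\star g=cI_G\xi+bK_G^*g,\qquad\varphi_-=bK_\star^*\xi=bI_G\xi-cK_G^*g .$$

As $I_\star$ is causal and $K_\star^*$ is anticausal, $\varphi_\pm\in\ell_2^\pm$. The remaining claims hold because $I_G\xi$ and $K_G^*g$ are orthogonal and of equal length at every point of the circle. ∎

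### B. A planar comparison system

For $s,t,h\ge0$ define

$$\nu_h(s,t)=\sqrt{b^2s^2+(cs+t-hbt)_+^2}.$$

In particular, $\nu_0(s,t)^2=s^2+t^2+2cst$. If $hb\le1$, then $\nu_h(s,t)=\nu_0(s,(1-hb)t)$, which is subadditive and nondecreasing in both arguments.

Let $\Omega_h(\delta)$ be the set of $(s,t)\ge0$ satisfying

$$\begin{aligned}bs&\le\delta_\eta+\alpha\nu_h(\delta_v+s,t)+\gamma\nu_0(\delta_v+s,t),\\bt&\le\delta_f+\beta\nu_0(\delta_v+s,t).\end{aligned} \tag{11}$$

**Lemma 2.** Let $hb\le1$. Then $\Omega_h(0)=\{0\}$ if and only if

$$\beta<b\quad\text{and}\quad\gamma+\alpha\sqrt{1-2h\beta\cos\psi+h^2\beta^2}<\sin\psi,\qquad\psi:=\theta-\arcsin\beta. \tag{12}$$

In that case, for every $\delta\ge0$, exactly one pair $(s^*,t^*)\ge0$ satisfies both relations in (11) with equality. It is the componentwise greatest element of $\Omega_h(\delta)$.

*Proof.* If $\beta\ge b$, then $(0,1)\in\Omega_h(0)$. Let $\beta<b$ and put $(s_0,t_0)=(\sin\psi,\beta)/b$. From $\beta=\sin(\theta-\psi)$ we obtain $cs_0+t_0=\cos\psi$. Hence

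$$\nu_0(s_0,t_0)=1,\qquad\nu_h(s_0,t_0)^2=\sin^2\psi+(\cos\psi-h\beta)^2. \tag{13}$$

A nonzero element of the cone $\Omega_h(0)$ has $s>0$, so it can be scaled to $s=s_0$. Since $t/\nu_0(s_0,t)$ is strictly increasing, the second inequality in (11) then says $t\le t_0$. The right side of the first inequality is nondecreasing in $t$. Thus $\Omega_h(0)\ne\{0\}$ exactly when $(s_0,t_0)$ satisfies the first inequality. By (13), this is the failure of (12).

Now assume (12), and write (11) as $x\le\Psi_\delta(x)$ with $x=(s,t)$. The set $\Omega_h(\delta)$ is bounded, for otherwise a limit of normalized elements would be a nonzero element of $\Omega_h(0)$. The iterates of the monotone map $\Psi_\delta$, started at $0$, increase and remain in $\Omega_h(\delta)$. They converge to a fixed point.

Let $x^*$ be any fixed point and $x\in\Omega_h(\delta)$. Monotonicity and subadditivity give

$$x-x^*\le\Psi_\delta(x)-\Psi_\delta(x^*)\le\Psi_0\big((x-x^*)_+\big).$$

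So $(x-x^*)_+\in\Omega_h(0)$, that is, $x\le x^*$. This also proves uniqueness. ∎

## IV. Analysis of System Dynamics under Cyber-attacks and Faults

We first give a design whose signals are confined by (11). We then show that no design can prevent the points of (11) from being reached.

### A. A residual-driven design

For $hb\le1$, let $\mathcal D_h$ be the LTI design

$$K_\star w_c=v,\qquad q=hb\,I_\star r. \tag{14}$$

By (9), it has authority $h$. It does not depend on $\alpha,\gamma,\beta$ or $\delta$.

**Proposition 1.** Consider any solution of (4), (5), (14) that satisfies (8). For every $T$, the pair $(s,t)=(\|a\|_T,\|f\|_T)/b$ lies in $\Omega_h(\delta)$, and $\|e\|_T\le\nu_0(s,t)$.

*Proof.* Since $K_\star q=0$, we have $K_\star w=v+K_\star a$. By (3), $I_GK_\star+I_\star K_G=I$. Hence

$$\begin{aligned}w&=I_G(v+K_\star a)+I_\star f,\\w_n&=I_G(v+K_\star a)+(1-hb)I_\star f,\\e&=I_GK_\star a+I_\star f.\end{aligned}$$

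For $\chi,\zeta\in\ell_2^+$, (9) gives

$$\|I_G\chi+I_\star\zeta\|_2^2=\|\chi+S\zeta\|_2^2+\|\zeta\|_2^2\le\nu_0\big(\|\chi\|_2,\|\zeta\|_2/b\big)^2 .$$

By causality, the outer inequality also holds for the truncated norms. Using $\|K_\star a\|_T\le s$, we get

$$\|w\|_T\le\nu_0(\delta_v+s,t),\qquad\|w_n\|_T\le\nu_h(\delta_v+s,t),\qquad\|e\|_T\le\nu_0(s,t).$$

Substituting these bounds into (5) yields (11). ∎

**Remark 2.** Write $K_\star=[\,X\;\;Y\,]$. The station law in (14) is a proper controller when $X(\infty)$ is invertible, which is automatic for strictly proper $G$. Otherwise an arbitrarily small constant added to $Q$ makes it so, because $X(\infty)$ stacked on $\hat N(\infty)$ has full column rank. Proposition 1 holds for the modified $Q$, with $J$ replaced by $\|S_0+Q\|_\infty$. The strict inequality (12) survives this change.

### B. Worst-case dynamics of LTI designs

The next result holds for every $h\ge0$. Its proof averages over the unit circle to locate a critical frequency.

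**Proposition 2.** Consider an LTI design of authority $h$, and let $(s,t)\in\Omega_h(\delta)$. There are $z_0\ne\pm1$ on the unit circle and complex vectors that satisfy (4) and (6) at $z=z_0$, such that

$$|v|=\delta_v,\quad|a|\le\delta_\eta+\alpha|w_n|+\gamma|w|,\quad|f|\le\delta_f+\beta|w|,\quad|e|\ge\nu_0(s,t). \tag{15}$$

*Proof.* Put $\bar s=\delta_v+s$, $W=\nu_h(\bar s,t)$ and $\sigma=(c\bar s+t-hbt)_+$. Choose $\mu\in[0,1]$ with $\mu W=b\bar s$. By (11), there are nonnegative $\delta_\eta'\le\delta_\eta$, $\alpha'\le\alpha$ and $\gamma'\le\gamma$ with

$$bs=\delta_\eta'+\alpha'W+\gamma'\nu_0(\bar s,t). \tag{16}$$

*Step 1: choice of the frequency.* Define the two-sided signals

$$v=\delta_v\xi,\qquad f=btg,\qquad w^\circ=\bar sI_G\xi+t\varphi_+,$$

$$d=(c\bar s+t-\sigma)\varphi_+-Hf,\qquad a^\circ=bs\varphi_-+\alpha'\mu d .$$

Then $d\in\ell_2^+$. By (10), $K_Gw^\circ=f$ and

$$w_n^\circ:=w^\circ-Hf=b\bar s\varphi_-+\sigma\varphi_++d .$$

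Modulo $\ell_2^+$, we have $a^\circ-w_n^\circ\equiv-b\delta_v\varphi_-\equiv-I_Gv$. Since $K_C$ is causal and $K_CI_G=I$, the signal $v+K_C(a^\circ-w_n^\circ)$ lies in $\ell_2^+$. It is therefore orthogonal to $\xi$. By Parseval's identity, the continuous function

$$\operatorname{Re}\,\xi^*\big(v+K_C(a^\circ-w_n^\circ)\big) \tag{17}$$

has mean zero on the unit circle. It cannot be negative everywhere outside a finite set. So it is nonnegative at some $z_0\ne\pm1$ with $g(z_0)\ne0$.

From now on, all quantities are evaluated at $z_0$, and all signals are divided by $|g(z_0)|$. Then $g$ and $\xi$ are unit vectors, and $\varphi_-,\varphi_+$ are orthonormal.

*Step 2: a pointwise inequality.* Use the real inner product $\operatorname{Re}x^*x'$ on $\mathbb C^{p+m}$. Let $\mathcal P$ be the orthogonal projection onto the complement of the real subspace

$$\mathcal Z=\{I_G\chi:\operatorname{Re}\xi^*\chi=0\}.$$

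It fixes $I_G\xi$ and $K_G^*g$, and hence $\varphi_\pm$. Moreover,

$$\mathcal PI_G\chi=(\operatorname{Re}\xi^*\chi)\,I_G\xi,\qquad\operatorname{Re}\xi^*K_Cx=0\quad(x\in\mathcal Z). \tag{18}$$

If $\sigma>0$, then $d=bt(h\varphi_+-Hg)$, and $|Hg|\le h$ gives $\operatorname{Re}\varphi_+^*d\ge0$. So in all cases $\sigma\operatorname{Re}\varphi_+^*d\ge0$. Expanding the squares, and using $W^2=b^2\bar s^2+\sigma^2$ and $\mu W=b\bar s$, we find

$$|\mathcal Pw_n^\circ|^2-|W\varphi_-+\mu\mathcal Pd|^2=(1-\mu^2)|\mathcal Pd|^2+2\sigma\operatorname{Re}\varphi_+^*d\ge0 .$$

By (16), $\mathcal Pa^\circ=(\delta_\eta'+\gamma'\nu_0(\bar s,t))\varphi_-+\alpha'(W\varphi_-+\mu\mathcal Pd)$. Consequently,

$$|\mathcal Pa^\circ|\le\delta_\eta+\gamma\nu_0(\bar s,t)+\alpha|\mathcal Pw_n^\circ|. \tag{19}$$

*Step 3: choice of the attack.* Apply $v$, $f$ and $a=\lambda\mathcal Pa^\circ$ with $\lambda\in[0,1]$. By (7),

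$$w=w^\circ+I_G\chi,\qquad w_n=w_n^\circ+I_G\chi,\qquad\chi=v+K_C(a-w_n^\circ).$$

The function $\tau(\lambda)=\operatorname{Re}\xi^*\chi$ is affine. By (18), $\tau(1)$ is a positive multiple of (17) at $z_0$, so $\tau(1)\ge0$. If $\tau(0)\ge0$, take $\lambda=0$. Otherwise take $\lambda\in(0,1]$ with $\tau(\lambda)=0$.

In both cases $\tau\ge0$, and (18) gives

$$\mathcal Pw=(\bar s+\tau)I_G\xi+t\varphi_+,\qquad\mathcal Pe=(s+\tau)I_G\xi+t\varphi_+ .$$

By (10), $|w|\ge\nu_0(\bar s,t)$ and $|e|\ge\nu_0(s,t)$. Since $|f|=bt$, the bound on $f$ follows from (11). If $\lambda=0$, the bound on $a$ is trivial. Otherwise $\tau=0$, so $\mathcal Pw_n=\mathcal Pw_n^\circ$, and the bound follows from (19). ∎

The vectors in (15) are produced by LTI perturbations. Indeed, split $a$ and $f$ into parallel parts according to (15). This gives (5) at $z_0$, with $|\eta|\le\delta_\eta$, $|\bar f|\le\delta_f$, and matrices of rank at most one and norms at most $\alpha,\gamma,\beta$.

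Each such matrix $\Delta_0$ is the value at $z_0$ of a strictly proper $\Delta\in\mathcal{RH}_\infty$ of the same norm. To see this, factor $z_0\Delta_0$ as a column times a row. Replace every entry by a real multiple of a real all-pass function with the same value at $z_0$, and divide the product by $z$. This is the standard construction from the small gain theorem [14].

### C. Worst-case dynamics of causal designs

Frequency arguments are not available for nonlinear designs. We use repeated episodes instead, following the technique of [16] for time-varying uncertainty. Each episode starts with a covert attack [17], called an image attack in [1], which neither site can observe. A fault follows immediately.

The following interpolation fact is known [18]. We include a short proof.

**Lemma 3.** If $\|x'\|_T\le\|x\|_{T-1}$ for all $T\ge1$, then some strictly causal linear operator of gain at most one maps $x$ to $x'$.

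*Proof.* Consider the intervals $A_k=[\|x\|_k^2,\|x\|_{k+1}^2)$ and $A_k'=[\|x'\|_k^2,\|x'\|_{k+1}^2)$. By hypothesis, $A_k'\subset\bigcup_{i<k}A_i$. For a sequence $\zeta$, let $U\zeta$ be the function equal to $x(k)^T\zeta(k)/|x(k)|^2$ on each nonempty $A_k$. Let $(\Phi\zeta)(k)$ be $x'(k)$ times the mean of $U\zeta$ over $A_k'$, and zero if $A_k'$ is empty.

Then $\Phi$ is linear and strictly causal. Since $Ux=1$, we have $\Phi x=x'$. The Cauchy–Schwarz inequality gives $|(\Phi\zeta)(k)|^2\le\int_{A_k'}|U\zeta|^2$ and $\int_{A_k}|U\zeta|^2\le|\zeta(k)|^2$. Summation proves the gain bound. ∎

**Proposition 3.** Let $h\ge0$. Consider a causal design of authority $h$ for which $w\in\ell_2^+$ whenever $v=0$ and $(a,f)$ has finite support. Let $s,t\ge0$.

(a) There are times $0=T_0<T_1<\cdots$ and signals $\hat a,\hat f$, of norm at most one on each window $[T_{j-1},T_j)$, such that the response to $(v,a,f)=(0,bs\hat a,bt\hat f)$ satisfies

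$$\|w\|_{T_j}\ge\sqrt{j-1}\,\nu_0(s,t),\qquad\|w_n\|_{T_j}\ge\sqrt{j-1}\,\nu_h(s,t)\qquad(j\ge1). \tag{20}$$

(b) Suppose $(s,t)\in\Omega_h(0,\delta_\eta,\delta_f)$ and $j\ge2$. The inputs of (a), cut off at $T_j$, are generated by (5) with strictly causal linear perturbations and

$$\|\eta\|_2\le\sqrt j\,\delta_\eta+\sqrt2\,bs,\qquad\|\bar f\|_2\le\sqrt j\,\delta_f+\sqrt2\,bt .$$

If $\delta_\eta=\delta_f=0$, the uncut inputs are generated in this way with finitely supported $\eta$ and $\bar f$.

*Proof.* (a) Fix $\epsilon>0$. Suppose that the inputs have been constructed up to $T=T_{j-1}$. Extend them by zero, and let $w',q'\in\ell_2^+$ be the response. A superscript $\tau$ denotes a delay by $\tau>T$, and limits refer to $\tau\to\infty$.

Let $\chi$ be the restriction of $\lambda_\tau s\,\xi^\tau$ to $[T,\tau)$, where $\lambda_\tau\to1$. Let $a''$ be the restriction of $I_G\chi$ to $[T,\tau)$. By (10), $\|a''-bs\varphi_-^\tau\|_2\to0$. We can therefore choose $\lambda_\tau$ so that $\|a''\|_2\le bs$. Let $f''$ be the restriction of $btg^\tau$ to $[\tau,2\tau)$. Add $a''$ and $f''$ to the inputs, and let $w,q$ be the new response.

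Adding $I_G\chi$ to $a$, $w$ and $w_n$ preserves (4), and leaves $v,w_c,r,q$ unchanged. By uniqueness and causality in Definition 1,

$$w=w'+a'',\qquad q=q'\qquad\text{on }[0,\tau).$$

Let $n_j$ be the restriction of $\varphi_-^\tau$ to $[T,\tau)$. The delays of a fixed $\ell_2$ signal tend weakly to zero, and $\|n_j-\varphi_-^\tau\|_2\to0$. Hence

$$\langle w,\varphi_-^\tau\rangle\to bs,\qquad\langle w,n_j\rangle\to bs,\qquad\langle q,n_j\rangle\to0 .$$

Whatever the design does from time $\tau$ on, $w$ lies in $\ell_2^+$ and satisfies $K_Gw=f$. By (10),

$$b\langle w,\varphi_+^\tau\rangle-c\langle w,\varphi_-^\tau\rangle=\langle K_Gw,g^\tau\rangle=\langle f'',g^\tau\rangle\to bt .$$

Thus $\langle w,\varphi_+^\tau\rangle\to cs+t$.

Fix a large $\tau$, and then a large $T_j\ge2\tau$. Let $p_j$ be the restriction of $\varphi_+^\tau$ to $[\tau,T_j)$. We can arrange that

$$|\langle w,n_j\rangle-bs|,\quad|\langle q,n_j\rangle|,\quad|\langle w,p_j\rangle-(cs+t)|\ \le\ 2^{-j}\epsilon .$$

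By causality, later windows do not change these numbers. This completes the construction.

The signals $\bar n=j^{-1/2}\sum_{i\le j}n_i$ and $\bar p=j^{-1/2}\sum_{i\le j}p_i$ have norm at most one and disjoint supports in $[0,T_j)$. The authority bound gives $\|q\|_{T_j}\le hbt\sqrt j$. Therefore

$$\langle w_n,\bar n\rangle\ge\sqrt j\,bs-\frac{2\epsilon}{\sqrt j},\qquad\langle w_n,\bar p\rangle\ge\sqrt j\,(cs+t-hbt)-\frac{\epsilon}{\sqrt j}.$$

Bessel's inequality yields $\|w_n\|_{T_j}\ge\sqrt j\,\nu_h(s,t)-3\epsilon/\sqrt j$. In the same way, $\|w\|_{T_j}\ge\sqrt j\,\nu_0(s,t)-3\epsilon/\sqrt j$. Since $\sqrt j-\sqrt{j-1}\ge1/(2\sqrt j)$, (20) holds if $6\epsilon$ is smaller than each nonzero number among $\nu_0(s,t)$ and $\nu_h(s,t)$.

(b) Abbreviate $\nu_0=\nu_0(s,t)$ and $\nu_h=\nu_h(s,t)$. By (11),

$$bs=\delta_\eta'+\alpha'\nu_h+\gamma'\nu_0,\qquad bt=\delta_f'+\beta'\nu_0,$$

where each primed constant lies between zero and its unprimed value. Cut off $\hat a,\hat f$ at $T_j$ if required; this preserves (20) up to index $j$. Let $\hat a^\flat,\hat f^\flat$ be these signals with the first two windows set to zero.

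For $T_i<T\le T_{i+1}$, the norms $\|\hat a^\flat\|_T$ and $\|\hat f^\flat\|_T$ are at most $\sqrt{(i-1)_+}$, and $T-1\ge T_i$. By (20), for all $T\ge1$,

$$\nu_h\|\hat a^\flat\|_T\le\|w_n\|_{T-1},\qquad\nu_0\max\{\|\hat a^\flat\|_T,\|\hat f^\flat\|_T\}\le\|w\|_{T-1}.$$

Lemma 3 provides strictly causal linear perturbations, of gains at most $\alpha,\gamma,\beta$, with

$$\Phi_nw_n=\alpha'\nu_h\hat a^\flat,\qquad\Phi_pw=\gamma'\nu_0\hat a^\flat,\qquad\Pi w=\beta'\nu_0\hat f^\flat .$$

Then (5) holds with

$$\eta=\delta_\eta'\hat a+(bs-\delta_\eta')(\hat a-\hat a^\flat),\qquad\bar f=\delta_f'\hat f+(bt-\delta_f')(\hat f-\hat f^\flat).$$

These signals have the stated properties. ∎

## V. Fault-Tolerant and Attack-Resilient Control

### A. The stability region

**Theorem 1.** Let $\alpha,\gamma,\beta\ge0$ and $0\le h\le1/b$. The following statements are equivalent.

1. $\beta<b$ and, with $\psi=\arcsin b-\arcsin\beta$,
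$$\gamma+\alpha\sqrt{1-2h\beta\cos\psi+h^2\beta^2}<\sin\psi .$$
2. The design $\mathcal D_h$ tolerates all causal perturbations, including nonlinear ones.
3. Some LTI design of authority $h$ tolerates all strictly proper perturbations in $\mathcal{RH}_\infty$.
4. Some causal design of authority $h$ tolerates all strictly causal linear time-varying perturbations.

*Proof.* If statement 1 holds, then $\Omega_h(\delta)$ is bounded by Lemma 2. Proposition 1 then bounds $\|e\|_T$ uniformly in $T$, which gives statement 2. Statement 2 implies statements 3 and 4.

Suppose that statement 1 fails. By Lemma 2, there is a nonzero $(s,t)\in\Omega_h(0)$.

Consider an LTI design. Let $\mathcal T\in\mathcal{RH}_\infty$ be its transfer matrix from $(a,f)$ to $(w_n,w)$. Apply Proposition 2 with $\delta=0$, and collect the perturbations constructed after it in a strictly proper matrix $\Delta$. At $z_0$ we have $v=0$ and $w\ne0$. So the vector $(a,f)$ is nonzero, and it lies in the kernel of $I-\Delta(z_0)\mathcal T(z_0)$. Thus $(I-\Delta\mathcal T)^{-1}$ has a pole on the unit circle.

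An impulse in some component of $(\eta,\bar f)$ therefore gives $(a,f)\notin\ell_2^+$. Then $w\notin\ell_2^+$, because $w\in\ell_2^+$ would put $r,q,w_n,a,f$ in $\ell_2^+$. Hence statement 3 fails.

Next, suppose that a design as in statement 4 exists. It tolerates the zero perturbation, so Proposition 3 applies. Part (b) gives strictly causal linear perturbations and finitely supported $\eta,\bar f$ for which (20) holds for all $j$. Since $\nu_0(s,t)>0$, we get $w\notin\ell_2^+$, a contradiction. ∎

**Remark 3.** The last three paragraphs of the proof do not use $hb\le1$ once $(s,t)$ is given. Statements 3 and 4 therefore imply $\Omega_h(0)=\{0\}$ for every $h\ge0$.

### B. System performance

**Theorem 2.** Let $0\le h\le1/b$ and assume (12). For $\delta\ge0$, let $(s^*,t^*)$ be the unique nonnegative solution of (11) with equalities, and put

$$E=\sqrt{s^{*2}+t^{*2}+2c\,s^*t^*}.$$

(a) The design $\mathcal D_h$ achieves $\|e\|_2\le E$ for all causal perturbations and all inputs satisfying (8).

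(b) For every design in statement 3 of Theorem 1, the supremum of $\|e\|_2$ over (8) and the perturbations in that statement is at least $E$.

(c) If $\delta_v=0$ and $\delta_\eta,\delta_f>0$, the same holds for every design in statement 4 and the perturbations in that statement.

*Proof.* Part (a) follows from Proposition 1, Lemma 2 and the monotonicity of $\nu_0$.

For (b), apply Proposition 2 to $(s^*,t^*)$, and take the perturbations constructed after it. The perturbed loop is stable. Its frequency response at $z_0$ maps the vectors $(v,\eta,\bar f)$ to a vector $e$ with $|e|\ge E$.

Replace each input vector $x$ by the signal $\sqrt{2/T}\operatorname{Re}(xz_0^k)$, $0\le k<T$. Since $z_0\ne\pm1$, its norm tends to $|x|$ as $T\to\infty$. The norm of the resulting control difference tends to $|e|$. Scaling the inputs by a factor that tends to one enforces (8).

For (c), fix $0<\lambda<1$. By homogeneity, $\lambda(s^*,t^*)/\sqrt j$ lies in $\Omega_h(\lambda\delta/\sqrt j)$. Apply Proposition 3(b) to this pair, with cut-off $T_j$. It gives

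$$\|\eta\|_2\le\lambda\delta_\eta+\sqrt{2/j}\,bs^*,\qquad\|\bar f\|_2\le\lambda\delta_f+\sqrt{2/j}\,bt^*,$$

and $\|e\|_2=\|w\|_2\ge\lambda\sqrt{1-1/j}\,E$. For large $j$, (8) holds. Let $j\to\infty$ and then $\lambda\to1$. ∎

### C. Attacks driven by the plant data

We now return to the model of [1].

**Corollary 1.** Let $\alpha=0$. Then Theorems 1 and 2 hold for every $h\ge0$, with $\mathcal D_0$ in place of $\mathcal D_h$. The stability condition becomes

$$\kappa:=\frac1b\sqrt{\gamma^2+\beta^2+2c\gamma\beta}<1, \tag{21}$$

and under this condition

$$E\le\frac{\kappa}{1-\kappa}\,\delta_v+\frac{\sqrt{\delta_\eta^2+\delta_f^2+2c\,\delta_\eta\delta_f}}{b(1-\kappa)}. \tag{22}$$

*Proof.* For $\alpha=0$, the set $\Omega_h(\delta)$ does not depend on $h$. Propositions 2 and 3 hold for all $h$, and $\mathcal D_0$ is admissible for all $h$. This proves the first claim.

If $\kappa\ge1$, then $(\gamma,\beta)$ is a nonzero element of $\Omega_0(0)$. If $\kappa<1$, every $(s,t)\in\Omega_0(\delta)$ satisfies

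$$b\,(s,t)\le(\delta_\eta,\delta_f)+\big(\delta_v+\nu_0(s,t)\big)(\gamma,\beta).$$

Applying $\nu_0$ gives $(1-\kappa)\nu_0(s,t)\le\kappa\delta_v+\nu_0(\delta_\eta,\delta_f)/b$. This shows $\Omega_0(0)=\{0\}$ and proves (22). ∎

Relations (21) and (22) are those of [1, Theorem 14] with the cross terms restored. These terms come from $I_G^*I_\star=S\ne0$. Since $c>0$, condition (1) admits, for every non-constant plant, gains that no LTI design tolerates.

By (12), condition (21) is the arcsine inequality $\arcsin\gamma+\arcsin\beta<\theta$. Thus, against an attacker who reads the plant data, a plant-side residual feedback of any gain adds nothing to the stability region.

### D. Attacks driven by the network data

The conclusion is different when the attacker has only the signals on the network.

**Corollary 2.** Let $\gamma=0$, $h\ge0$ and $\bar h=\min\{h,1/b\}$. Statements 3 and 4 of Theorem 1 are each equivalent to

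$$\max\{\alpha,\beta\}<b,\qquad\arcsin\alpha+\arcsin\beta<\arcsin b+\arcsin(\bar h\alpha\beta). \tag{23}$$

Under (23), the design $\mathcal D_{\bar h}$ tolerates all causal perturbations. For $h\ge1/b$, condition (23) reduces to $\max\{\alpha,\beta\}<b$.

*Proof.* If $\alpha\ge b$ or $\beta\ge b$, then $(1,0)$ or $(0,1)$ lies in $\Omega_h(0)$. By Remark 3, $\max\{\alpha,\beta\}<b$ is necessary for every $h$. Assume it from now on.

Let $h\le1/b$. In the proof of Lemma 2 we found $\cos\psi=cs_0+t_0\ge\beta/b\ge h\beta$. By (13), condition (12) is then equivalent to

$$\alpha(\cos\psi-h\beta)<\sqrt{1-\alpha^2}\,\sin\psi .$$

This says $\sin(\arcsin\alpha-\psi)<h\alpha\beta$. Since $|\arcsin\alpha-\psi|<\pi/2$, it is the second inequality in (23).

For $h=1/b$ we have $\nu_h(s,t)=s$, so $\max\{\alpha,\beta\}<b$ already forces $\Omega_h(0)=\{0\}$. The design $\mathcal D_{1/b}$ is admissible for all larger $h$. ∎

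Suppose that $\alpha,\beta<b$ and that (2) fails. By (23), the pair can be tolerated exactly when

$$h>\frac{\sin(\arcsin\alpha+\arcsin\beta-\theta)}{\alpha\beta}. \tag{24}$$

For equal gains $\alpha=\beta$, the limit grows from $\sin(\theta/2)$ at $h=0$ to $\sin\theta$ at $h=1/b$. The ratio $2\cos(\theta/2)$ lies between $\sqrt2$ and $2$.

**Remark 4.** Under $\mathcal D_h$ we have $K_Gw_n=(1-hb)r$. The unit thus hides the fraction $hb$ of the residual from the network, and also from the station. For $h$ close to $1/b$, faults should be detected at the plant, where $r$ remains available.

The formula extends to the cascaded channels of [6], [7]. We use their argument of adding angles.

**Corollary 3.** Replace the attack model by

$$w_c=(I-\Phi_l)\cdots(I-\Phi_1)w_n-\eta,$$

where $\Phi_i$ has gain at most $\alpha_i$ and $\phi:=\sum_i\arcsin\alpha_i<\pi/2$. Put $\alpha=\sin\phi$ and $\gamma=0$. For $h\le1/b$, statements 2 and 3 of Theorem 1 are each equivalent to (23).

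*Proof.* Assume (23), use $\mathcal D_h$, and fix $T$. Stage $i$ turns a signal truncated to $[0,T)$ by an angle of at most $\arcsin\alpha_i$. It multiplies its norm by at least $1-\alpha_i$. Put $\Lambda=\prod_i(1-\alpha_i)^{-1}$. Orthogonal projection gives $\lambda\in[0,\Lambda]$ with

$$\|w_n-\lambda(w_c+\eta)\|_T\le\alpha\|w_n\|_T .$$

The same $w$ and $w_n$ solve (4) and (14) with reference $\lambda v$ and attack $w_n-\lambda w_c$. The proof of Proposition 1 applies at this $T$, with $\delta$ replaced by $(\Lambda\delta_v,\Lambda\delta_\eta,\delta_f)$. It bounds $\|w\|_T$ independently of $T$.

If (23) fails, Proposition 2 gives, for any LTI design, vectors with $w\ne0$, $|f|\le\beta|w|$, $K_Cw_c=0$ and $|w_n-w_c|\le\alpha|w_n|$. If $w_n=0$, take all $\Phi_i=0$. Otherwise the real angle between $w_n$ and $w_c$ is at most $\phi$. Divide it into angles of at most $\arcsin\alpha_i$, and project $w_n$ successively onto the dividing rays.

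Step $i$ is realized by $I-\Phi_i$, with $\Phi_i$ of rank at most one and norm at most $\alpha_i$. The last vector is a multiple of $w_c$, so $K_C$ annihilates it. Interpolating these matrices and the fault matrix gives a pole at $z_0$, as in the proof of Theorem 1. ∎

**Example 1.** Let $G=1/z$. Then

$$K_G=\tfrac1{\sqrt2}\begin{bmatrix}-z^{-1}&1\end{bmatrix},\qquad K_\star=\begin{bmatrix}\sqrt2&0\end{bmatrix},\qquad I_\star=\begin{bmatrix}0\\\sqrt2\end{bmatrix},$$

with $S=z$, $J=1$ and $b=1/\sqrt2$. The optimal feedback gain at the station is zero. It is stable, as assumed in [1]. Take

$$\Phi=\frac15\begin{bmatrix}1&2\\0&0\end{bmatrix},\qquad\Pi=\frac1{4\sqrt2}\begin{bmatrix}1&2\end{bmatrix}.$$

Their squared norms sum to $1/5+5/32=57/160<b^2$, so (1) holds. However, with $q=0$ and zero external inputs, the loop equations are

$$u^a=\tfrac15(u^a+2y),\qquad y(k)-u^a(k-1)=\tfrac14\big(u^a(k)+2y(k)\big).$$

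They give $y(k)=\tfrac43y(k-1)$, so the loop is unstable.

Now let $\Phi$ act on the network data. By (24), all perturbations of these sizes can be tolerated exactly when

$$h>\big(3-\sqrt{27/5}\big)/\sqrt2\approx0.478 .$$

At $h=1/b$, the unit transmits $z^{-1}u^a$ in place of $y$, and the unstable pole $4/3$ is replaced by $1/2$.

## VI. Conclusions

For a residual-driven plant-side unit of authority $h\le1/b$, we have determined the exact region of simultaneously tolerable faults and attacks, and the least worst-case control difference of LTI designs. Both depend on the plant only through $b$, and the design (14) attains both. Against attacks driven by the plant data, the unit brings no benefit, and the result is the exact form of [1, Theorem 14]. Against attacks driven by the network data, it enlarges the arcsine region to (23), up to complete decoupling of faults and attacks.

Several cases remain outside these results.

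- For $h>1/b$, the exact stability region is obtained only when $\alpha=0$ or $\gamma=0$.
- For $\alpha>0$, a unit that cannot modify the transmitted output obeys our lower bounds, but we do not claim that it attains them.
- Local controllers that act on a healthy plant, as in [2], are not covered by Definition 1.
- The lower bound for nonlinear designs uses time-varying perturbations. It does not limit adaptive designs that face only LTI perturbations.
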